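# MINIMAX RATES FOR LEARNING KERNEL COMBINATION FROM RANDOM NOISY PAIRWISE CONSTRAINTS ON THREE OR MORE CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately the kernel combination weights defined by perfectly labeled pairs can be recovered from $n$ noisy pairwise constraints. The pairs are sampled uniformly among $N$ documents that form at most $K\ge3$ classes of arbitrary sizes. Existing guarantees decay as $n^{-1/2}$. We show that the minimax error, at constant confidence, is of order

$$\frac{R\sqrt m}{\lambda}\,\min\left\{\frac1{\gamma\sqrt n},\ \frac{NK\ln K}{\gamma^3n^{3/2}}\right\},$$

where the $m$ base kernels are bounded by $R$, $\lambda$ is the regularization parameter, and $1-\gamma$ is the sum of the two flip probabilities. This holds when the flip probabilities are known and lie in $[0.05,0.5)$, $\gamma^2n$ lies between a large constant and a small multiple of $N^2$, and $\lambda\ge mR^2$. For each fixed $K$ we also determine the order for every $\lambda>0$. The lower bounds persist when the class sizes are revealed. The estimator attaining the faster rate is not computationally efficient.

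***Index Terms***— kernel learning, pairwise constraints, label noise, minimax lower bounds

## 1. INTRODUCTION

A pairwise constraint reports whether two documents belong to the same class. Yang, Jin and Jain [16] learn a combination of kernels from such reports when some of them are wrong. Their logistic objective depends on the labels only through one sufficient statistic. By correcting this statistic for the noise, they approach the weights learned from perfect labels at the rate $n^{-1/2}$. Unbiased corrections were later developed for general losses [13, 14] and for similar and dissimilar pairs [5], and lower bounds for learning from corrupted labels were given in [15]. The corrections again lead to bounds of order $n^{-1/2}$.

It is not clear that this rate is optimal, because the true labels form an equivalence relation and one constraint can correct another. With two classes and a fixed level of symmetric noise, $O(N\ln N)$ random constraints determine all the labels [1], and hence the weights. With more classes, the large ones can be recovered and removed in turn [2, 12], but small ones may remain hidden. Recovery guarantees do not say how much the hidden part affects the weights, since the sufficient statistic can be estimated even when no individual label can. The closest work on functionals is that of Yu and Liu [17], who show that rare classes govern the estimation of the entropy of the class proportions. Their matching bounds concern fixed $K$ and judgments too weak to classify any document.

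In this paper, we determine the rate for uniformly sampled pairs and $K\ge3$, under the conditions listed in the abstract. The rate $n^{-1/2}$ of [16] cannot be improved until $\gamma^2n$ reaches the order $NK\ln K$. Beyond that point it can be improved to $n^{-3/2}$, and no further. Thus a third class turns exact recovery into a polynomial rate. Our bounds match up to absolute constants. To achieve this, the upper bound avoids exact recovery of the large classes, which would cost a factor $\ln N$, and builds nearly unbiased estimates of class membership instead. The lower bound obtains the factor $K\ln K$, known from the detection threshold of balanced block models [3], even for a single kernel.

## 2. A BIAS-CORRECTED PEELING APPROACH

This section sets up the problem and proves the upper bound.

Let $z\in[K]^N$ assign the documents to classes $\mathcal C_1,\dots,\mathcal C_K$, some of which may be empty, and let $Y_{ij}=\mathbb 1[z_i=z_j]$. The pairs $(i_t,j_t)$, $t=1,\dots,n$, are independent and uniform on $[N]^2$, with true labels $y_t=2Y_{i_tj_t}-1$. The observed label $\widehat y_t$ is obtained by flipping $y_t$ independently, with probability $\rho_+$ if $y_t=1$ and $\rho_-$ otherwise, where $\rho_++\rho_-<1$. This is the conditional independence assumption of [16].

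The vector $\mathbf k(i,j)\in\mathbb R^m$ collects $m$ positive semi-definite kernels bounded in absolute value by $R$, and $\mathbf k_t=\mathbf k(i_t,j_t)$. Define

$$\mathbf w(b)=\arg\max_{\mathbf w\in\mathbb R^m_+}\ \frac12\mathbf w^\top b-\frac\lambda2\|\mathbf w\|^2-\frac1n\sum_t\ln\left(2\cosh\frac{\mathbf w^\top\mathbf k_t}2\right).$$

The target is $\mathbf w^*=\mathbf w(a)$ with $a=\frac1n\sum_ty_t\mathbf k_t$, the regularized logistic fit to the true labels. We have

$$\|\mathbf w(a)-\mathbf w(b)\|\le\|a-b\|/\lambda,\qquad\|\mathbf w^*\|^2\le2\ln2/\lambda.\tag{1}$$

The first inequality is Lemma 1 of [16]. The second follows by comparing the objective at $\mathbf w^*$ and at $0$.

An estimator $\widehat{\mathbf w}$ may be randomized and may use the noisy constraints, the kernels, $K$, $\lambda$ and $\rho_\pm$. It has *radius* $r$ if $\Pr(\|\widehat{\mathbf w}-\mathbf w^*\|>r)\le0.1$ for every $z$ and every choice of kernels. Let $r^*$ be the infimum of the attainable radii.

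**Table 1.** Derived quantities.

| Symbol | Meaning |
|---|---|
| $\gamma=1-\rho_+-\rho_-$ | strength of one label |
| $\kappa=R\sqrt m$ | bound on the norm of $\mathbf k(i,j)$ |
| $\tau=N^2/(\gamma^2n)$ | effective noise variance of one entry of $Y$ |
| $\mu_K=\min\{1,\ \tau K\ln K/N\}$ | gain over the rate $n^{-1/2}$ |
| $\varepsilon_K=\mu_K/(\gamma\sqrt n)=\mu_K\sqrt\tau/N$ | rate for the sufficient statistic |

The letters $c,C$ denote positive absolute constants that may change between occurrences. For a sufficiently large absolute constant $C_0$, we assume throughout that

$$K\ge3,\qquad C_0\le\gamma^2n\le N^2/C_0.\tag{2}$$

The second condition is equivalent to $C_0\le\tau\le N^2/C_0$. In all proofs we take $\kappa=1$. The general case follows on replacing $(\mathbf k,\mathbf w,\lambda)$ by $(\mathbf k/\kappa,\kappa\mathbf w,\lambda/\kappa^2)$.

We begin with a Gaussian version of the problem. Let $T=\sum_{i,j}Y_{ij}\mathbf k(i,j)$, and let $G$ be an $N\times N$ matrix of independent standard normal entries. The error in the next lemma does not depend on $N$.

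**Lemma 1.** *Let $\sigma\ge1$ and $\delta\in(0,1)$. From $X=Y+\sigma G$ one can construct randomized estimators $\widehat T,\widehat Y$ such that, for every $z$, with probability at least $1-\delta$,*

$$\|\widehat T-T\|\le C_\delta\,\sigma^3K\ln K,\qquad\|\widehat Y-Y\|_F\le C_\delta\,\sigma^2K\ln K.$$

*Proof.* Let $L=C_1\ln K$, where $C_1$ is large and depends only on $\delta$. Put

$$s_0=\lceil\sigma^2L\rceil,\qquad s_\ell=2^\ell s_0,\qquad\sigma_\ell^2=40\cdot2^{\ell/2}\sigma^2$$

for levels $\ell=0,\dots,J$, where $J$ is the first level with $s_J\ge N$. Then $s_\ell/\sigma_\ell^2\ge2^{\ell/2}L/40$.

From $X$ we generate independent Gaussian observations of $Y$: five copies $X^{\ell,1},\dots,X^{\ell,5}$ of variance $\sigma_\ell^2$ for each level, and one copy $X^0$ of variance $2\sigma^2$. This is possible because their precision-weighted mean is sufficient for $Y$ and has variance at least $\sigma^2$.

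We write $\eta_\ell$ for $\exp(-c2^{\ell/2}L)$, where $c$ may decrease between occurrences. For large $C_1$, this notation absorbs any fixed polynomial in $K,L,2^\ell$, as well as sums over the levels above $\ell$. Moreover $\sum_\ell\eta_\ell$ is as small as we wish. If any operation below is undefined, the output is arbitrary.

**Step 1: finding reference sets.** Start with $V_J=[N]$ and process $\ell=J,\dots,0$. For subsets $A,B\subseteq V_\ell$ of size $s=s_\ell$, let $\bar X(A,B)$ be the average of $X^{\ell,1}$ over $A\times B$. Call $A$ *dense* if $\bar X(A,A)\ge0.98$. Let $\mathcal A_\ell$ be a maximal family of dense sets with $\bar X(A,B)<1/2$ for all distinct members. Form $V_{\ell-1}$ by removing from $V_\ell$ each document whose row of $X^{\ell,2}$ has average above $1/2$ on some $A\in\mathcal A_\ell$.

Condition on the higher levels and suppose that $|V_\ell|\le3Ks$, which is true for $\ell=J$. All the averages $\bar X(A,B)$ are within $0.02$ of their means, except with probability

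$$2(3eK)^{2s}\exp(-cs^2/\sigma_\ell^2)\le\eta_\ell.$$

The mean of $\bar X(A,A)$ is the sum of the squared class proportions in $A$. Hence every dense set has at least 96% of its members in one class $\pi(A)$, and every $s$-subset of $V_\ell$ within one class is dense. For dense $A,B$, we have $\bar X(A,B)\ge0.9$ if $\pi(A)=\pi(B)$, and $\bar X(A,B)\le0.1$ otherwise. So $\pi$ is injective on $\mathcal A_\ell$. By maximality, its image contains every class with at least $s$ members in $V_\ell$.

A document $i\in V_\ell$ should be removed exactly when $z_i\in\pi(\mathcal A_\ell)$. A Gaussian tail bound shows that it is misjudged with probability at most $\eta_\ell$. By Markov's inequality, at most $2^{-\ell-1}s_0$ documents are misjudged, except with probability $\eta_\ell$. For $\ell\ge1$ this gives $|V_{\ell-1}|\le Ks_\ell+s_0\le3Ks_{\ell-1}$, and the induction continues.

Let $\ell(b)$ be the highest level at which $b\in\pi(\mathcal A_\ell)$, or $-1$ if there is none. If $\ell(b)<J$, class $b$ has lost at most $s_0$ documents before level $\ell(b)+1$, and has fewer than $s_{\ell(b)+1}$ left at that level. If $\ell(b)=J$, its size is at most $s_J$. In both cases

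$$|\mathcal C_b|\le4\cdot2^{\ell(b)}s_0.\tag{3}$$

**Step 2: suppressing the impurities.** Averaging over a reference set is biased by its members from other classes. We replace the uniform weights by an eigenvector.

For $A\in\mathcal A_\ell$, let $M$ be the symmetric part of the $A\times A$ block of $X^{\ell,2}$. Let $v$ be its top unit eigenvector, signed to have a nonnegative sum and extended by zero. Define

$$\widehat\theta=(v^\top X^{\ell,3}v)^{1/2},\qquad x_A=v/\widehat\theta.$$

We show that, with probability at least $1-\delta/2$, Step 1 succeeds and, for all $\ell$, $A\in\mathcal A_\ell$ and $i\in[N]$,

$$\big|(Yx_A)_i-\mathbb 1[z_i=\pi(A)]\big|\le\min\left\{\frac14,\frac{KL2^\ell}\sigma\right\},\qquad\|x_A\|^2\le\frac2{s_\ell}.\tag{4}$$

Condition on $A$, which is independent of $X^{\ell,2}$ and $X^{\ell,3}$. Write $s=s_\ell$, $\pi=\pi(A)$ and $n_b=|A\cap\mathcal C_b|$. For $n_b>0$, let $e_b$ be the normalized indicator of $A\cap\mathcal C_b$, so that $\mathrm EM=\sum_bn_be_be_b^\top$. Put $\theta_b=\sum_{i\in\mathcal C_b}v_i$ and $S=\sum_{b\ne\pi}\theta_b^2$. Then

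$$(Yx_A)_i=\theta_{z_i}/\widehat\theta,\qquad\widehat\theta^2=\theta_\pi^2+S+Z,\qquad Z\sim\mathcal N(0,\sigma_\ell^2).$$

Let $\mathcal E$ be the event that $\|M-\mathrm EM\|_{\rm op}$ and $|Z|$ are both at most $0.01s$. An $s\times s$ standard Gaussian matrix has norm above $2\sqrt s+x$ with probability at most $e^{-x^2/2}$, so $\Pr(\mathcal E^c)\le\eta_\ell$.

On $\mathcal E$, the top eigenvalue of $M$ is at least $0.95s$ and the others are at most $0.05s$. Projecting the eigenvector equation orthogonally to $e_\pi$ shows that this component of $v$ has norm at most $0.01/(0.95-0.04)<0.02$. It follows that $\theta_\pi\ge0.97\sqrt s$, $S\le(0.004)^2s$ and $\widehat\theta^2\ge0.9s$. The first quantity in (4) is therefore at most

$$\Delta_A=2\sqrt{S/s}+|Z|/s\le1/4.$$

For the finer bound, let $f$ equal $0$ below $0.1s$, equal $1$ above $0.9s$, and be linear in between. On $\mathcal E$ we have $f(M)=vv^\top$. For any symmetric $M,M'$, expansion in the two eigenbases gives

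$$\|f(M)-f(M')\|_F\le(1.25/s)\|M-M'\|_F.$$

For $b\ne\pi$, conjugation by $I-2e_be_b^\top$ preserves the law of $M$ and changes the sign of $e_b^\top f(M)e_\pi$. This variable thus has mean zero, and the Gaussian Poincaré inequality bounds its second moment by $2\sigma_\ell^2/s^2$. On $\mathcal E$ we have $\theta_b^2\le2n_b(e_b^\top f(M)e_\pi)^2$. Hence

$$\mathrm E[S\mathbb 1_{\mathcal E}]\le\sigma_\ell^2/s,\qquad\mathrm E[\Delta_A^2\mathbb 1_{\mathcal E}]\le C\sigma_\ell^2/s^2\le C/\sigma^2.$$

So (4) fails for $A$ with probability at most $\eta_\ell+C(KL2^\ell)^{-2}$. There are at most $K$ sets per level, and summing proves the claim. From now on we condition on a successful outcome of Steps 1 and 2.

**Step 3: nearly unbiased memberships.** For $A\in\mathcal A_\ell$, put $\nu=\sigma_\ell\|x_A\|$ and $p_A=\Phi(-1/(2\nu))$, where $\Phi$ is the standard normal distribution function. For all $i\in[N]$, define

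$$H_A(i)=\frac{\mathbb 1[(X^{\ell,4}x_A)_i>1/2]-p_A}{1-2p_A},\qquad Q_\ell(i)=1-\sum_{A\in\mathcal A_\ell}H_A(i).$$

Their *ideal values* are $\mathbb 1[z_i=\pi(A)]$ and $\mathbb 1[z_i\notin\pi(\mathcal A_\ell)]$.

As a function of $\theta=(Yx_A)_i$, the mean of $H_A(i)$ is $[\Phi((\theta-1/2)/\nu)-p_A]/(1-2p_A)$. This equals $0$ at $0$ and $1$ at $1$. Since $\nu^{-2}\ge2^{\ell/2}L/80$, its derivative is at most $\eta_\ell$ whenever $|\theta-1/2|\ge1/4$. By (4) and a Gaussian tail bound, $H_A(i)$ estimates its ideal value with bias at most $\eta_\ell/\sigma$ and root mean square error at most $\eta_\ell$. By the triangle inequality, the same holds for $Q_\ell(i)$.

Define the entrywise products

$$U_A=H_A\prod_{h>\ell}Q_h\quad(A\in\mathcal A_\ell),\qquad U_0=\prod_{h\ge0}Q_h,$$

and let $u_A,u_0$ be their ideal values. Thus $u_A$ is the indicator of class $\pi(A)$ if $\ell(\pi(A))=\ell$, and is zero otherwise. The vector $u_0$ indicates the classes of level $-1$, and $\|u_0\|_1\le2Ks_0$ by (3). We have the exact identity

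$$Y_{ij}=\sum_Au_A(i)u_A(j)+u_0(i)u_0(j)Y_{ij}.\tag{5}$$

Let $U$ be one of these products, with ideal value $u$ and level $\ell$, where $U_0$ has level $0$. We claim that $U(i)$ has bias at most $\eta_h/\sigma$ and root mean square error at most $\eta_h$, where $h=\max\{\ell,\ell(z_i)\}$. Its factors come from different levels and are independent, and any subproduct has second moment at most $2$. If $h>\ell$, the factor $Q_h(i)$ has ideal value zero, which gives the claim. If $h=\ell$, replace the factors by their ideal values one at a time and add the errors.

By (3), at most $4K2^hs_0\le8K2^hL\sigma^2$ documents have a given value of $h$. Summing over documents gives

$$D:=\left(\|\mathrm EU-u\|_1^2+\mathrm E\|U-u\|^2\right)^{1/2}\le\sigma\eta_\ell.\tag{6}$$

**Step 4: the estimators.** Construct independent copies $U_A',U_0'$ from the matrices $X^{\ell,5}$, and set

$$\widehat Y=\sum_AU_AU_A'^\top,\qquad\widehat T=\sum_{i,j}\left(\widehat Y_{ij}+U_0(i)U_0'(j)X^0_{ij}\right)\mathbf k(i,j).$$

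The coordinates of each $U$ are independent because they use different rows. For fixed vectors $c_{ij}$ of norm at most $1$, this implies

$$\left(\mathrm E\Big\|\sum_{i,j}\big(U(i)U'(j)-u(i)u(j)\big)c_{ij}\Big\|^2\right)^{1/2}\le2D\|u\|_1+D^2.\tag{7}$$

To verify (7), expand in $U-u$ and $U'-u$, and split each into its mean and its centered part. By orthogonality, each linear term has second moment at most $D^2\|u\|_1^2$, and the bilinear term has second moment at most $D^4$.

Apply (7) to each term of (5), with $c_{ij}=Y_{ij}\mathbf k(i,j)$ in the last term. By (3) and (6), the total is at most $C\sigma Ks_0$. The noise in $X^0$ adds root mean square error at most $\sqrt2\,\sigma\,\mathrm E\|U_0\|^2\le C\sigma Ks_0$.

Similarly, $\|U_AU_A'^\top-u_Au_A^\top\|_F$ has root mean square at most $2D\|u_A\|+D^2$. These bounds sum to at most $Cs_0$ because $\sigma\le\sqrt{s_0}$. The last term of (5) has Frobenius norm at most $2Ks_0$. Markov's inequality completes the proof. ∎

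The real data are far from Gaussian, since most pairs may never be sampled. The following comparison removes this difficulty. It is a tensorized $\chi^2$ argument in the spirit of [10, 11], and we include its short proof.

**Lemma 2.** *Let $W$ have independent entries with mean $Y\in\{0,1\}^{N\times N}$ and variances at most $\sigma^2-1$, where $\sigma>1$. Let $f$ be a bounded measurable map into a Euclidean space, and let $F$ be the multilinear polynomial with $F(y)=\mathrm Ef(y+\sigma G)$ for all binary matrices $y$. For every vector $x$,*

$$\mathrm E\|F(W)-x\|^2\le\mathrm E\|f(Y+\sigma G)-x\|^2.$$

*Proof.* Both random vectors have mean $F(Y)$. For an entry $e$, let $\Lambda_e$ be the likelihood ratio of $\mathcal N(1-Y_e,\sigma^2)$ to $\mathcal N(Y_e,\sigma^2)$, evaluated at $Y_e+\sigma G_e$. The products $\Lambda_S=\prod_{e\in S}(\Lambda_e-1)$ are orthogonal and satisfy $\mathrm E\Lambda_S^2=\chi^{|S|}$, where $\chi=\exp(\sigma^{-2})-1\le1/(\sigma^2-1)$.

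Taking finite differences gives $\partial_SF(Y)=\pm\mathrm E[f\Lambda_S]$. Expanding $F(W)$ around $Y$, we obtain

$$\mathrm E\|F(W)-F(Y)\|^2\le\sum_{S\ne\emptyset}\chi^{-|S|}\|\mathrm E[f\Lambda_S]\|^2.$$

By Bessel's inequality, this is at most $\mathrm E\|f-\mathrm Ef\|^2$. ∎

We now return to the constraints and split them into two halves. From one half, keep the first $\mathrm{Poisson}(n/4)$ constraints. By (2), enough are available except with probability $0.004$, and we analyze the untruncated Poisson sample. Define

$$W_{ij}=\frac{4N^2}{\gamma n}\sum_{\text{kept }t:\ (i_t,j_t)=(i,j)}\big(\mathbb 1[\widehat y_t=1]-\rho_-\big).$$

These entries are independent, with mean $Y_{ij}$ and variance at most $4\tau$. Take $\sigma^2=4\tau+1$ and $\delta=10^{-3}$.

Let $\Theta$ be the finite set of possible values of $\vartheta=(T/\sigma,Y)$. Rounding the estimator of Lemma 1 to $\Theta$ gives $\widehat\vartheta$ within $\Delta=C\tau K\ln K$ of $\vartheta$, with probability at least $1-\delta$. Since the Gaussian kernel is positive semi-definite, there are unit vectors $\phi(\vartheta)$ with

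$$\langle\phi(\vartheta),\phi(\vartheta')\rangle=\exp(-\delta\|\vartheta-\vartheta'\|^2/\Delta^2).$$

Then $f(X)=\mathrm E[\phi(\widehat\vartheta)\mid X]$ estimates $\phi(\vartheta)$ with mean square error at most $4\delta$. By Lemma 2, $\|F(W)-\phi(\vartheta)\|\le1/2$ with probability at least $1-16\delta$. On this event, the point of $\Theta$ whose image is nearest to $F(W)$ is within $\Delta/\sqrt\delta$ of $\vartheta$. One half of the data therefore yields $\widetilde T,\widetilde Y$ with

$$\|\widetilde T-T\|\le C\tau^{3/2}K\ln K,\qquad\|\widetilde Y-Y\|_F\le C\tau K\ln K,$$

with probability at least $0.98$.

To pass from $T$ to the sampled statistic $a$, we use cross-fitting [4]. Let $I$ index the other half. Estimate $|I|^{-1}\sum_{t\in I}Y_{i_tj_t}\mathbf k_t$ by

$$\frac1{|I|}\sum_{t\in I}\widetilde Y_{i_tj_t}\mathbf k_t+\frac1{N^2}\Big(\widetilde T-\sum_{i,j}\widetilde Y_{ij}\mathbf k(i,j)\Big).$$

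The error is $(\widetilde T-T)/N^2$ plus a centered average whose conditional second moment is at most $\|\widetilde Y-Y\|_F^2/(|I|N^2)$. Since $n^{-1/2}\le\sqrt\tau/N$, the error is at most $C\tau^{3/2}K\ln K/N^2$ with probability at least $0.97$. Repeating with the halves exchanged estimates $a$ to this accuracy with probability at least $0.94$.

If $\mu_K<1$, this accuracy is $C\varepsilon_K$. If $\mu_K=1$, we use instead the unbiased estimate $\frac1{\gamma n}\sum_t(\widehat y_t+\rho_+-\rho_-)\mathbf k_t$ of [13, 14], whose root mean square error is at most $1/(\gamma\sqrt n)$. We may also output $\widehat{\mathbf w}=0$. Together with (1), this proves the upper bound.

**Theorem 3.** *Under (2), for every $\lambda>0$,*

$$r^*\le C\min\{\kappa\varepsilon_K/\lambda,\ \lambda^{-1/2}\}.$$

## 3. LOWER BOUNDS

In this section we assume (2) and $\rho_\pm\in[0.05,0.5)$. Within each construction, all clusterings have the same class sizes. The bounds therefore apply to an estimator that is told these sizes. In particular, they apply when the label prior $p_y$ and the precisions $d_y$ are known exactly, as in [16].

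We take all $m$ base kernels equal to $k/\sqrt m$, for a positive semi-definite $k$ with $|k|\le1$. By symmetry, $\mathbf w^*=v^*\mathbf 1/\sqrt m$, where $v^*$ minimizes

$$\frac\lambda2v^2+\frac1n\sum_t\ln(1+e^{-y_tk_tv}),\qquad v\ge0.\tag{8}$$

An estimator of radius $r$ gives an estimator $\widehat v=\mathbf 1^\top\widehat{\mathbf w}/\sqrt m$ of $v^*$ with the same radius. Put $\beta=\min\{1,\sqrt\lambda\}$.

We use the second moment method for mixtures [9]. For any binary matrix $Y^\circ$, let $P^\circ$ be the law of the data with true labels given by $Y^\circ$. Let $\bar P$ be the law of the data under a random $Y$, and let $Y'$ be an independent copy of $Y$. If $O$ counts the entries at which both $Y$ and $Y'$ differ from $Y^\circ$, then

$$1+\chi^2(\bar P\|P^\circ)\le\mathrm E\left(1+\frac{22\gamma^2O}{N^2}\right)^n\le\mathrm E\,e^{22O/\tau}.\tag{9}$$

Indeed, for one constraint, each such entry adds $\gamma^2/(N^2\rho(1-\rho))$ to the inner product of the two likelihood ratios, for some $\rho\in\{\rho_+,\rho_-\}$. The other entries add nothing.

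**Three classes.** Let $s=\lfloor\min\{\tau/100,N/4\}\rfloor$ and $h=\lfloor\sqrt\tau/100\rfloor$. By (2), $1\le h\le s/2$. The null clustering $Y^\circ$ has two classes $A,B$ of size $s$, and a third class $\mathcal D$ containing the rest. The alternative exchanges a uniformly random $h$-subset of $A$ with an independent uniformly random $h$-subset of $B$.

Let $S$ be the set of moved documents. A label changes exactly when its pair lies within $A\cup B$ and has exactly one endpoint in $S$. Thus $O\le4s|S\cap S'|+8h^2$.

The variable $|S\cap S'|$ is a sum of two independent hypergeometric variables. Each has moment generating function at most that of $\mathrm{Bin}(h,h/s)$ [8]. Since $88s/\tau\le1$, (9) gives

$$1+\chi^2\le\exp\left(\frac{176h^2}\tau+\frac{2h^2}s\big(e^{88s/\tau}-1\big)\right)\le e^{528h^2/\tau}\le1.06.$$

The two hypotheses are therefore within total variation distance $0.13$.

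Let $k$ equal $1$ on $A\times A$, $\beta$ on $\mathcal D\times\mathcal D$, and $0$ elsewhere. Let $\alpha$ and $\varphi$ be the fractions of sampled pairs in $\mathcal D\times\mathcal D$ and $A\times A$. Let $\zeta$ be the fraction of sampled pairs that lie in $A\times A$ and are truly negative. The derivative of (8) is $\psi(v)+\zeta$, where

$$\psi(v)=\lambda v-\frac{\alpha\beta}{1+e^{\beta v}}-\frac\varphi{1+e^v}.$$

Under the null, $\zeta=0$ and $v^*$ is the root $v_0$ of the increasing function $\psi$. This root can be computed from the sampled pairs.

Under the alternative, $n\zeta$ is binomial with mean at least $nhs/N^2\ge hs/\tau\ge c\sqrt{C_0}$. With probability at least $0.98$, we therefore have $\alpha\ge1/8$ and $\zeta\ge hs/(2N^2)\ge c\varepsilon_3$. On this event $\psi(\beta/(32\lambda))<0$, so $v_0\ge\beta/(32\lambda)$. For $v\ge v_0/2$, it follows that

$$\psi'(v)\le\lambda+\beta^2/4+e^{-v_0/2}\le C\lambda,$$

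where for $\lambda<1$ we use $e^{-1/(64\sqrt\lambda)}\le C\lambda$. Consequently

$$v_0-v^*\ge\min\left\{\frac{v_0}2,\frac\zeta{C\lambda}\right\}\ge c\min\{\varepsilon_3/\lambda,\lambda^{-1/2}\}=:3r.$$

Given an estimator of radius $r$, accept the null when $\widehat v\ge v_0-r$. The two error probabilities sum to at most $0.22$, whereas the total variation bound forces their sum to be at least $0.87$. This contradiction proves our first lower bound.

**Theorem 4.** *Under (2) and $\rho_\pm\in[0.05,0.5)$, for every $\lambda>0$,*

$$r^*\ge c\min\{\kappa\varepsilon_3/\lambda,\ \lambda^{-1/2}\}.$$

Since $\varepsilon_K\le(K\ln K)\,\varepsilon_3$, Theorems 3 and 4 determine the order of $r^*$ for each fixed $K\ge3$ and all $\lambda$.

**Many classes.** Assume now that $\lambda\ge\mu_K^2$. We show that $r^*\ge c\varepsilon_K/\lambda$. If $K$ or $N/\tau$ is bounded by an absolute constant, then $\varepsilon_K\le C\varepsilon_3$. Theorem 4 suffices in that case because $\varepsilon_3\le\sqrt\lambda$.

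Otherwise, let $q$ be the largest integer with $2q+1\le K$ and $\tau q\ln q\le N$. We may assume that $q$ exceeds any required absolute constant. Set

$$s=\left\lfloor\frac{\tau\ln q}{1000}\right\rfloor,\qquad d=\left\lceil\frac{C_2s^2}\tau\right\rceil,\qquad b=\left\lfloor\frac{qs}d\right\rfloor,$$

where $C_2\ge1000$ is fixed below. For large $C_0$ and $q$,

$$cN\mu_K\le qs\le\frac{N\mu_K}{1000},\qquad C_2\le d\le\frac{2C_2s^2}\tau,\qquad b\ge\frac{qs}{2d}.\tag{10}$$

Take a set $A$ of $qs$ *anchors* and a disjoint set $B$ of $2qs$ documents. The remaining documents form one class $\mathcal D$. Within $B$, fix $2d$ disjoint blocks $B_{j,x}$ of size $b$, indexed by $j\in[d]$ and $x\in\{0,1\}$.

Draw $\omega$ uniformly from $\{0,1\}^d$. Let $B^+$ consist of the blocks $B_{j,\omega_j}$ and a fixed half of the documents of $B$ outside the blocks. Put $B^-=B\setminus B^+$. Split each of $A,B^+,B^-$ independently and uniformly into $q$ labeled parts of size $s$. Both $A$ and $B^+$ use the class labels $1,\dots,q$, while $B^-$ uses $q+1,\dots,2q$. Thus $\omega$ records which blocks share classes with the anchors.

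**Lemma 5.** *If $C_2$ is a sufficiently large absolute constant, the mutual information between $\omega$ and the data is at most $d/1000$.*

*Proof.* Let $Y^\circ$ treat $\mathcal D$ as one class and every other document as a singleton. The mutual information is at most $\max_\omega\ln(1+\chi^2(\bar P_\omega\|P^\circ))$, where $\bar P_\omega$ is the law of the data given $\omega$.

Fix $\omega$ and the second clustering $z'$ in (9). Let $\Gamma$ be the graph joining distinct documents of $A\cup B$ that share a class under $z'$. It consists of $2q$ cliques, each with at most $2s$ vertices. With $u=e^{44/\tau}-1\le88/\tau$,

$$e^{22O/\tau}=\sum_{H\subseteq E(\Gamma)}u^{|H|}\,\mathbb 1[z\text{ is constant on each component of }H].$$

Any $p$ documents receive prescribed labels with probability at most $(e/q)^p$. Within one of $A,B^+,B^-$, this follows from

$$\frac{s^p}{qs(qs-1)\cdots(qs-p+1)}\le(e/q)^p,$$

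and the three sets are split independently. So a component with $p\ge2$ vertices contributes a factor at most $2q(e/q)^p$ to the expectation.

By choosing a spanning tree first, the total weight $\sum u^{|H|}$ of connected graphs on $p$ given vertices is at most $p^{p-2}u^{p-1}(1+u)^{p(p-1)/2}$. The sum over all graphs is at most the exponential of the sum over connected graphs. Using $\binom{2s}p\le(2es/p)^p$, we obtain

$$\ln\mathrm E_z\,e^{22O/\tau}\le\frac{4q^2}u\sum_{p=2}^{2s}\left(\frac{2e^2su}q\right)^p(1+u)^{p(p-1)/2}.$$

The term $p=2$ is at most $Cs^2u$. For the others, note that $(1+u)^{(p-1)/2}\le(1+u)^s\le q^{0.044}$ and $su\le\ln q$. For large $q$, they are bounded by a geometric series with sum at most

$$Cs^2u\cdot su\,q^{0.132-1}\le Cs^2u.$$

The mutual information is thus at most $Cs^2/\tau$, with $C$ independent of $C_2$. ∎

We next convert this uncertainty about $d$ bits into uncertainty about one weight. Draw $(\omega,z)$ and the data. Then draw $(\omega',z')$ independently from the posterior given the data, so that $z'$ and $z$ have the same joint law with the data.

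Independent uniform bit strings differ in at most $d/4$ positions with probability at most $e^{-d/8}$. Lemma 5, data processing and Fano's inequality in its distance form [6] give

$$\Pr(\omega,\omega'\text{ differ in at most }d/4\text{ positions})\le\frac{d/1000+\ln2}{d/8}\le0.02.$$

Let $\nu_{j,x}(z)$ count the sampled pairs, in either order, that join an anchor to a document of $B_{j,x}$ in the same class under $z$. This count is zero if $x\ne\omega_j$. Otherwise it is binomial with mean

$$\bar\nu=2nbs/N^2\ge2bs/\tau\ge q/(2C_2).$$

By the inequalities of Chebyshev and Markov, at most $d/8$ indices $j$ have $\nu_{j,\omega_j}(z)<\bar\nu/2$, except with probability $32/\bar\nu\le0.01$. Hence, with probability at least $0.97$,

$$\nu_{j,x}(z)-\nu_{j,x}(z')\ge\bar\nu/2\quad\text{for at least }d/8\text{ blocks}.\tag{11}$$

Draw independent uniform signs $g_{j,x}$, independently of everything else. Let $f_g$ equal $1$ on $A$, $g_{j,x}$ on $B_{j,x}$, and $0$ elsewhere. The kernel

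$$k_g=f_gf_g^\top+\beta\mathbf 1_{\mathcal D}\mathbf 1_{\mathcal D}^\top$$

is positive semi-definite and bounded by $1$. Write $a_g(z)=\frac1n\sum_ty_tk_g(i_t,j_t)$ and $D_g=a_g(z)-a_g(z')$. Changing $g$ to $-g$ affects only the pairs between anchors and blocks, so

$$D_g-D_{-g}=\frac4n\sum_{j,x}g_{j,x}\big(\nu_{j,x}(z)-\nu_{j,x}(z')\big).\tag{12}$$

The Erdős–Littlewood–Offord inequality [7] implies that a random signed sum with $d'$ coefficients of magnitude at least $\xi$ falls in any open interval of length $2\xi$ with probability at most $1/\sqrt{d'}$. Under (11), the sum in (12) therefore has magnitude at most $0.01\bar\nu\sqrt d$ with probability at most $(0.02\sqrt d+1)/\sqrt{d/8}\le0.15$. By (10), with probability at least $0.82$,

$$\max\{|D_g|,|D_{-g}|\}\ge\frac{0.02\,\bar\nu\sqrt d}n\ge\frac{c\,qs\sqrt\tau}{N^2}\ge c\varepsilon_K.\tag{13}$$

It remains to compare the weights. Let $\alpha$ and $\varphi$ now be the fractions of sampled pairs within $\mathcal D$ and within $A\cup B$. By (10) and Markov's inequality, with probability at least $0.98$ we have $\alpha\ge1/2$ and $\varphi\le\mu_K^2/100\le\beta^2/100$. On this event, each of the statistics $a_{\pm g}(z),a_{\pm g}(z')$ is at least $\alpha\beta-\varphi>0$.

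The derivative of (8) equals $\Psi(v)$ minus half the corresponding statistic, where

$$\Psi(v)=\lambda v+\frac1{2n}\sum_tk_t\tanh\frac{k_tv}2$$

does not depend on the labels. We have $\Psi(0)=0$ and $\Psi'\le\lambda+(\beta^2+\varphi)/4\le2\lambda$. All four minimizers are thus positive, and for the kernel $k_{\pm g}$ the targets under $z$ and $z'$ differ by at least $|D_{\pm g}|/(4\lambda)$.

By (13), with probability at least $0.8$, one of these two differences is at least $c\varepsilon_K/\lambda=:3r$. An estimator of radius $r$, run on the same data with each kernel, would make both differences at most $2r$ with probability at least $1-4\cdot0.1=0.6$. These statements are incompatible, which proves the lower bound. With Theorem 3, we obtain the sharp rate.

**Theorem 6.** *Assume (2), $\rho_\pm\in[0.05,0.5)$ and $\lambda\ge mR^2\mu_K^2$. Then, up to absolute constant factors,*

$$r^*\asymp\frac{R\sqrt m}\lambda\min\left\{\frac1{\gamma\sqrt n},\ \frac{NK\ln K}{\gamma^3n^{3/2}}\right\}.$$

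*The same holds if the class sizes are given to the estimator.*

The condition on $\lambda$ holds whenever $\lambda\ge mR^2$, and it becomes weaker as $n$ grows.

## 4. CONCLUSIONS

We have determined how far the convergence guarantee of [16] can be improved for uniformly sampled constraints on at most $K\ge3$ classes of arbitrary sizes. Under the assumptions of Theorem 6, correcting each label separately is optimal in order while $\gamma^2n=O(NK\ln K)$. With more constraints, the equivalence relation reduces the error to order $n^{-3/2}$, and small classes prevent any further gain.

Two questions remain open. For $\lambda<mR^2\mu_K^2$, our bounds can differ by a factor of order $K\ln K$. Our estimator also uses exhaustive search and a multilinear polynomial of exponential size, and we do not know the best rate attainable in polynomial time.
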